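\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\inn}{\operatorname{in}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\sep}{\operatorname{sep}}

\title{Multi-Agent Resilient Consensus with\\ Unknown and Link-Dependent Trust Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study consensus in an undirected network whose legitimate agents form a connected subgraph and receive random trust values about their neighbors. Existing deviation bounds require either a known threshold between legitimate and malicious trust levels or a single level shared by all legitimate links. We assume neither. Each legitimate link has its own unknown mean, malicious links lie below all of these means on time average by an unknown gap $\lambda>0$, and the legitimate agents know a lower bound $n_0\ge2$ on their number. We show that an algorithm whose limits are guaranteed to lie in the convex hull of the legitimate initial values can ensure agreement if and only if the legitimate agents contain exactly one minimal trust cluster of size at least $n_0$. In that case our algorithm, which relays tables of trust averages, reaches agreement in finite time almost surely. Its worst-case deviation from the nominal consensus value is within a factor of two of the least possible for such algorithms, and is the least possible for plain averaging. In the model of Ayd\i n, Akg\"un, Gil, and Nedi\'c, the choice $n_0=2$ suffices and the deviation is zero. For $N$ agents, legitimate diameter $D$, and parameters that depend on $N$ and $\delta$ but not on $\lambda$, the deviation bound holds with probability at least $1-\delta$ after $O(D+\lambda^{-2}(\ln(N/\delta)+\ln\ln(3/\lambda)))$ rounds. Each term is needed in the worst case for exact output, and the optimal limit-superior coefficient of the last one is $2$.
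\end{abstract}

\section{Introduction}

This paper concerns agreement in a network where some agents, possibly a majority, send false information at times of their choosing. Methods that examine only the transmitted data need high connectivity and a bound on the number of such agents \cite{dolev,leblanc}. In cyberphysical systems, a receiver $i$ can also extract from each transmission of a neighbor $j$ a random trust value $\alpha_{ij}(t)\in[0,1]$ \cite{gil}. We ask how close the legitimate agents can come to their nominal, attack-free consensus value, and how soon, when they do not know what a legitimate trust value looks like.

Most results on this problem assume a known threshold between the expected trust values of legitimate and malicious links. Under that assumption, Yemini et al.\ \cite{yemini} bound the deviation from the nominal value in terms of an initial observation window. Ballotta et al.\ \cite{ballotta} replace the window by a decaying confidence parameter, and note that the means may vary among links if the threshold still separates them. Day\i\ et al.\ \cite{dayi} recover the exact average. Hadjicostis and Dom\'inguez-Garc\'ia \cite{hadjicostis} also recover the exact average, given any classification of neighbors that is eventually correct.

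An intermittent attacker can keep its mean above a fixed threshold. Ayd\i n, Akg\"un, Gil, and Nedi\'c \cite{aydin}, whose work is our starting point, therefore compare each neighbor with the most trusted one, using a tolerance $\xi(t+1)^\gamma$ with $\gamma\in(1/2,1)$. Let $\lambda$ be the gap between legitimate and malicious means. Their main theorem \cite[Theorem~1]{aydin} applies to windows $T_0>(\xi/\lambda)^{1/(1-\gamma)}$. With probability at least $1-\delta$, it bounds the deviation by a quantity that is proportional to $1/\delta$ and decays as $\exp(-\Theta(T_0^{2\gamma-1}))$. The sequel \cite{akgun} treats general tolerances and history-dependent attack probabilities. Two limitations remain. First, the window has to be chosen according to the unknown gap. Second, both papers assume that all legitimate links have \emph{exactly} the same mean. If the means differ, however slightly, a tolerance of order $o(t)$ eventually rejects every neighbor below the top level, and the network can split even when nobody attacks.

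We let every legitimate link have its own unknown mean. The obstacle is then a \emph{cluster}: a connected group of legitimate agents whose internal links all have higher means than its outgoing links. Its members cannot rule out that everyone else is malicious. A lower bound $n_0$ on the number of legitimate agents eliminates the small clusters, and we call the minimal remaining ones \emph{cores}. The cores turn out to determine what can be achieved. Our contributions are the following.
\begin{enumerate}
\item We give an algorithm (Algorithm~\ref{alg}) that needs no threshold, gap, or window. If there is a single core, it reaches agreement in finite time almost surely, with an explicit deviation bound $\Delta$ that does not depend on $\delta$ (Theorem~\ref{thm:main}). Under the assumptions of \cite{aydin}, $\Delta=0$. Attacks may be adaptive, and their time-averaged gap may shrink as fast as $5\sqrt{\ln\ln t/t}$.
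\item We prove a converse for algorithms whose limits always lie in the convex hull of the legitimate initial values (Theorem~\ref{thm:converse}). With two cores, none of them ensures agreement. With one core, none has worst-case deviation below $\Delta/2$, or below $\Delta$ for plain averaging.
\item For a constant gap, we bound the time after which the guarantee holds. For exact output we prove a matching worst-case lower bound for each term, already in the model of \cite{aydin} (Theorem~\ref{thm:time}). As $\lambda\to0$, the optimal time is $2\lambda^{-2}\ln\ln(1/\lambda)$ in the limit-superior sense. The window in \cite{aydin} has exponent $1/(1-\gamma)>2$.
\item We show that a small $n_0$ often suffices. With independent, identically and continuously distributed link means, the deviation is zero with high probability for $n_0=3$ on complete graphs, and for logarithmic $n_0$ on regular graphs with degree at least $32$ and edge expansion at least $2$ (Proposition~\ref{prop:random}).
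\end{enumerate}

When the means are equal, asymptotically exact averaging already follows by combining the detector of \cite{aydin} with \cite{hadjicostis}. What we add in that case is the optimal time. Several of our tools also have earlier sources. Clusters of this type and their nesting go back to Apresjan \cite{apresjan}; see also \cite{balcan}. The single-core condition resembles the single-sink condition for consensus with unknown participants \cite{cavin}. Relaying trust information through trusted neighbors appears in \cite{learning}, and maximum-metric routing is used to contain Byzantine agents in \cite{dubois}. The iterated-logarithm cost of an unknown gap is due to Farrell \cite{farrell} in sequential testing, and our proof of it for consensus adapts the multiscale change of measure of Chen and Li \cite{chenli}.

\section{Consensus with Unknown Trust Levels}

\subsection{Notation}
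We write $G[S]$ for the subgraph induced by $S$, and set $\max\emptyset=-\infty$. In a directed graph with arc weights $w$, let $\inn_w(S)$ be the smallest weight of an arc with both ends in $S$, and let $\out_w(S)$ be the largest weight of an arc leaving $S$. Put
\[
\sep_w(S)=\inn_w(S)-\out_w(S).
\]
A set $S$ is \emph{separated} if $|S|\ge2$, it induces a strongly connected subgraph, and $\sep_w(S)>0$.

\subsection{Consensus among Legitimate and Malicious Agents}
The agents $\cN=\{1,\dots,N\}$ communicate in synchronous rounds $t=0,1,\dots$ over a fixed undirected graph $G$. Agent $i$ knows its identifier and its neighbor set $\cN_i$, and it knows which neighbor sent each message. The agents are partitioned into unknown sets $\cL$ (legitimate) and $\cM$ (malicious). Malicious agents may collude, send different messages to different neighbors, and forge anything they relay. Each $i\in\cL$ has an initial value $x_i(0)\in[-\eta,\eta]$. Its value $x_i(t)$ may depend on what it has received in the rounds before $t$.

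Given trusted neighborhoods $\cN_i(t)\subseteq\cN_i$, the protocol of \cite{yemini,aydin} is
\begin{equation}\label{eq:linear}
x_i(t+1)=x_i(t)+\frac{1}{\max\{|\cN_i(t)|+1,\kappa\}}\sum_{j\in\cN_i(t)}\bigl(x_j(t)-x_i(t)\bigr),
\end{equation}
where $\kappa>0$ is a parameter. For a set $S$ with $G[S]$ connected and for $j\in S$, define
\begin{equation}\label{eq:y}
z_j(S)=\max\{|\cN_j\cap S|+1,\kappa\},\quad Z(S)=\sum_{j\in S}z_j(S),\quad \nu^S_j=\frac{z_j(S)}{Z(S)},\quad y(S)=\sum_{j\in S}\nu_j^Sx_j(0).
\end{equation}
Let $\overline W$ be the matrix of \eqref{eq:linear} when $\cN_i(t)=\cN_i\cap\cL$. If $G[\cL]$ is connected, then $\overline W$ is stochastic, primitive, and reversible with respect to $\nu^{\cL}$. Hence $\overline W^{\,t}x_{\cL}(0)\to y(\cL)\mathbf 1$, so $y(\cL)$ is the \emph{nominal consensus value} of \cite{aydin}. We speak of \emph{plain averaging} when $\kappa\ge|\cN_j\cap\cL|+1$ for all $j\in\cL$. Then $y(S)$ is the arithmetic mean over $S$ for every connected $S\subseteq\cL$.

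\subsection{Trust Values, Clusters, and Cores}
A \emph{link} is an ordered pair $(i,j)$ with $i\in\cL$ and $j\in\cN_i$. It is legitimate or malicious according to the type of $j$. In round $t$, agent $i$ observes $\alpha_{ij}(t)\in[0,1]$. Each link comes with a filtration $(\mathcal F^{ij}_t)$ for which $\alpha_{ij}(s)$ is $\mathcal F^{ij}_t$-measurable when $s<t$. We write $\mu_{ij}(t)=\EE[\alpha_{ij}(t)\mid\mathcal F^{ij}_t]$. Different links need not be independent.

\begin{assumption}\label{as:trust}
The network and the trust values satisfy the following.
\begin{enumerate}
\item[(i)] $G[\cL]$ is connected, with diameter $D$, and $|\cL|\ge n_0$ for a known integer $n_0\ge2$.
\item[(ii)] Each legitimate link has an unknown constant $d_{ij}$ with $\mu_{ij}(t)=d_{ij}$ almost surely for all $t$. We denote the smallest of these constants by $d$.
\item[(iii)] There is an unknown deterministic function $\lambda(t)\ge0$, the \emph{gap}, such that every malicious link satisfies $\frac1t\sum_{s<t}\mu_{ij}(s)\le d-\lambda(t)$ almost surely for all $t\ge1$.
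\end{enumerate}
\end{assumption}

The model of \cite{aydin} is the special case in which the values on each link are i.i.d., all $d_{ij}$ equal $d$, the gap is a constant $\lambda>0$, and $n_0=2$. We call it the \emph{homogeneous model}. Here $n_0=2$ only says that each legitimate agent has a legitimate neighbor, which \cite{aydin} also requires. Part (iii) admits attacks of the kind studied in \cite{akgun} as well. Suppose that an attack lowers the conditional mean from at most $d$ to at most $d-c$, and occurs in round $s$ with conditional probability at least $p(s)$. Then (iii) holds with $\lambda(t)=\frac ct\sum_{s<t}p(s)$.

\begin{definition}
Consider the directed graph on $\cL$ formed by the legitimate links, with weights $\mathbf d=(d_{ij})$. A \emph{cluster} is a separated set of this graph with at least $n_0$ agents. A \emph{core} is a cluster that contains no other cluster.
\end{definition}

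The set $\cL$ is always a cluster, and every cluster contains a core. If all $d_{ij}$ are equal, then $\cL$ is the only cluster, because a link of weight $d$ leaves each nonempty proper subset.

\subsection{Trusted Core Learning}
Fix $\varepsilon\in(0,1]$ and positive numbers $h_1,h_2,\dots$, and define
\[
t_1=1,\qquad t_{k+1}=\lceil(1+\varepsilon)t_k\rceil,\qquad r_k=\sqrt{h_k/(2t_k)}.
\]
Epoch $k$ consists of the rounds $t_k,\dots,t_{k+1}-1$. Agents keep their initial values until time $t_2$.

\begin{algorithm}[ht]
\caption{Trusted Core Learning (agent $i\in\cL$, epoch $k$)}\label{alg}
\begin{algorithmic}[1]
\STATE Compute $a_{ij}=\frac1{t_k}\sum_{s<t_k}\alpha_{ij}(s)$ for $j\in\cN_i$, and form the \emph{record} $R_i=\bigl(i,x_i(0),(j,a_{ij})_{j\in\cN_i}\bigr)$.
\STATE Start a new table whose only entry is $(R_i,+\infty)$. The second component of an entry is its \emph{width}.
\STATE In each round of the epoch, send the table to all neighbors. Turn each well-formed entry $(R,w)$ received from $j$ into a candidate $(R,\min\{w,a_{ij}\})$. For each identifier, keep one entry of largest width among the stored entry and the candidates.
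\STATE At the end of the epoch, read the table as a weighted directed graph in which the record of $u$ lists the arcs leaving $u$. \emph{Accept} a set $S$ if it is separated, $|S|\ge n_0$, and $\sep(S)>2r_k$.
\STATE If no accepted set contains $i$, output $x_i(0)$. Otherwise, let $S_i$ be the smallest accepted set containing $i$. Among the inclusion-minimal accepted subsets of $S_i$, let $\widehat C_i$ be the one with the lowest identifier. Output $y(\widehat C_i)$, computed from the records.
\STATE Use the output as $x_i(t)$ for $t_{k+1}\le t<t_{k+2}$.
\end{algorithmic}
\end{algorithm}

The width of an entry is at most the lowest trust average on its route, so Step 3 prefers records that traveled over good links. In Step 5, the agent first finds the smallest plausible legitimate set around itself. It then adopts the value of a group inside that set which cannot be expected to listen to anyone else. Lemma~\ref{lem:nested} shows that this step is well defined and can be carried out by polynomially many reachability searches.

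The messages are larger than in \cite{aydin}. If $N$ is known and invalid identifiers are discarded, a table holds $O(N^2)$ numbers. Sending them one per round replaces $D$ by $O(N^2D)$ in our bounds. When the means are equal, tables can be avoided altogether (Corollary~\ref{cor:scalar}).

\begin{assumption}\label{as:design}
We have $\sum_ke^{-h_k}<\infty$, $r_k\to0$, and $\lambda(t_k)\ge4r_k$ for all large $k$.
\end{assumption}

For a constant positive gap, the third condition follows from the second. Our standard choice, for an error level $\delta\in(0,1)$, is
\begin{equation}\label{eq:h}
h_k=(1+\varepsilon)\ln k+\ln A,\qquad A=4N^2(1+1/\varepsilon)/\delta .
\end{equation}
Since $k=O(\ln t_k)$, it gives $4r_k\le(4+o(1))\sqrt{\ln\ln t_k/t_k}$. Assumption~\ref{as:design} then holds whenever $\lambda(t)\ge5\sqrt{\ln\ln t/t}$ for large $t$. The number $N$ enters \eqref{eq:h} only to calibrate $\delta$, and it may be replaced throughout by an upper bound.

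\section{Analysis of the Consensus Process}

\subsection{Convergence}
We begin with the nesting property of separated sets. We will apply it both to the true means and to the tables, which may contain forgeries.

\begin{lemma}\label{lem:nested}
In any weighted directed graph, two separated sets that intersect are nested. In particular, distinct cores are disjoint, and the core is unique if $|\cL|<2n_0$.
\end{lemma}
\begin{proof}
Let $S$ be separated and $u\in S$. The arcs inside $S$ connect it strongly and have weight at least $\inn(S)$, while all arcs leaving $S$ have smaller weight. Thus $S$ is the set of vertices reachable from $u$ by arcs of weight at least $\inn(S)$. For a fixed $u$, such reachable sets grow as the weight bound decreases, so they are nested. Two intersecting cores are therefore equal by minimality. Two disjoint cores contain at least $2n_0$ agents.
\end{proof}

In epoch $k$, let $\theta_k$ be the smallest $a_{ij}$ on a legitimate link, and let $c_k$ be the largest $a_{ij}$ on a malicious link. The analysis rests on the two events
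\[
E_k=\{|a_{ij}-d_{ij}|\le r_k\text{ on every legitimate link}\},\qquad F_k=\{\theta_k-c_k>2r_k\}.
\]
The first prevents noise from creating a false cluster. The second makes $\cL$ an accepted set.

\begin{lemma}\label{lem:prob}
Let Assumption~\ref{as:trust} hold, and put $g_k=\max\{\lambda(t_k)-2r_k,0\}$. Then
\[
\PP\bigl((E_k\cap F_k)^c\bigr)\le q_k:=N^2\bigl(2e^{-h_k}+e^{-t_kg_k^2/2}\bigr).
\]
If Assumption~\ref{as:design} also holds, then $\sum_kq_k<\infty$.
\end{lemma}
\begin{proof}
The variables $\alpha_{ij}(s)-\mu_{ij}(s)$ are martingale differences, each lying in a predictable interval of length one. Put $\bar\mu_{ij}=\frac1{t_k}\sum_{s<t_k}\mu_{ij}(s)$. By the Azuma--Hoeffding inequality \cite{hoeffding}, for $u>0$ each of the events $\{a_{ij}-\bar\mu_{ij}\ge u\}$ and $\{a_{ij}-\bar\mu_{ij}\le-u\}$ has probability at most $e^{-2t_ku^2}$. There are at most $N^2$ links, so $u=r_k$ gives $\PP(E_k^c)\le2N^2e^{-h_k}$.

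If $g_k=0$, the claimed bound is trivial. Otherwise take $u=g_k/2$. Outside an event of probability at most $N^2e^{-t_kg_k^2/2}$, we have $\theta_k>d-g_k/2$ and $c_k<d-\lambda(t_k)+g_k/2$. These inequalities imply $F_k$.

Finally, $\lambda(t_k)\ge4r_k$ gives $t_kg_k^2/2\ge2t_kr_k^2=h_k$, and hence $q_k\le3N^2e^{-h_k}$.
\end{proof}

A forged record must cross a malicious link to reach a legitimate agent, and this caps its width. The next lemma shows that it therefore loses to the genuine record, although no agent knows where the cap lies.

\begin{lemma}\label{lem:relay}
Let Assumption~\ref{as:trust} hold. If $F_k$ occurs and $t_{k+1}-t_k\ge D$, then at the end of epoch $k$ the table of every legitimate agent contains the genuine record of every legitimate agent.
\end{lemma}
\begin{proof}
We prove two claims by induction on the number $s$ of completed rounds of the epoch. Both hold for $s=0$.

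First, in a legitimate agent's table, every entry of width greater than $c_k$ carries the genuine record of a legitimate agent. Indeed, a candidate from a malicious neighbor has width at most $c_k$. A candidate of larger width thus comes from a legitimate neighbor, in whose table its width also exceeded $c_k$.

Second, if $i,v\in\cL$ are at distance at most $s$ in $G[\cL]$, then $i$ has an entry with identifier $v$ and width at least $\theta_k$. For $i=v$, the initial entry is never displaced. Otherwise, some legitimate neighbor $j$ of $i$ is within distance $s-1$ of $v$. In the $s$th round it sends an entry for $v$ of width at least $\theta_k$, and $a_{ij}\ge\theta_k$.

Since $\theta_k>c_k$, the two claims together prove the lemma.
\end{proof}

Tables may still contain arbitrary records under identifiers outside $\cL$. We now show that Step 5 is unaffected by them. Let $\cA_k$ be the family of subsets of $\cL$ that pass the test in Step 4 when the genuine records are used. Let $\sigma>0$ be the least value of $\sep_{\mathbf d}(S)$ over the clusters $S\ne\cL$, with $\sigma=\infty$ if there are none.

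\begin{lemma}\label{lem:select}
Let Assumption~\ref{as:trust} hold. If $E_k\cap F_k$ occurs and $t_{k+1}-t_k\ge D$, then:
\begin{enumerate}
\item[(a)] $\cL\in\cA_k$, and every member of $\cA_k$ is a cluster;
\item[(b)] if $4r_k<\sigma$, every cluster belongs to $\cA_k$;
\item[(c)] for each $i\in\cL$, the set $\widehat C_i$ is a minimal member of $\cA_k$, determined by $i$ and $\cA_k$ alone.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\sep_a(\cL)=\theta_k-c_k>2r_k$, so $\cL\in\cA_k$. Let $S\subsetneq\cL$ be connected with $|S|\ge n_0$. Some legitimate link leaves $S$, and its weight is at least $\theta_k>c_k$. Hence $\out_a(S)$ is the maximum over the legitimate links leaving $S$. On $E_k$ this gives
\[
|\sep_a(S)-\sep_{\mathbf d}(S)|\le2r_k,
\]
which proves (a) and (b).

Whether a set is accepted depends only on the records of its members. By Lemma~\ref{lem:relay}, the subsets of $\cL$ accepted by agent $i$ are therefore exactly the members of $\cA_k$. By Lemma~\ref{lem:nested}, applied to the whole table of $i$, the accepted sets containing $i$ form a chain. This chain includes $\cL$, so $S_i\subseteq\cL$. Both $S_i$ and $\widehat C_i$ are thus selected within $\cA_k$, which proves (c).
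\end{proof}

\begin{corollary}\label{cor:conv}
Let Assumptions~\ref{as:trust} and~\ref{as:design} hold. For each $i\in\cL$ there is a core $C_i$ such that, almost surely, $x_i(t)=y(C_i)$ for all large $t$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:prob} and the Borel--Cantelli lemma, almost surely $E_k\cap F_k$ occurs for all large $k$. For large $k$ we also have $t_{k+1}-t_k\ge D$ and $4r_k<\sigma$. Then $\cA_k$ is the family of all clusters, and Lemma~\ref{lem:select}(c) applies.
\end{proof}

In particular, whatever the number of cores, the limits lie in the convex hull of the legitimate initial values. The limit in \cite{aydin} may lie outside it.

\subsection{Deviation from the Nominal Value}
It remains to compare the value of a core $C$ with the nominal value. Define
\begin{equation}\label{eq:Delta}
\Delta=2\eta\Bigl(1-\frac{Z(C)}{Z(\cL)}\Bigr),\qquad \Delta_*=2\eta\sum_{j\in\cL\setminus C}\nu^{\cL}_j .
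\end{equation}
The first quantity will be our upper bound and the second our lower bound. Both vanish when $C=\cL$.

\begin{lemma}\label{lem:dev}
If $C\subseteq S\subseteq\cL$ and $G[S]$ is connected, then $|y(S)-y(\cL)|\le\Delta$. Moreover, $\Delta_*\le\Delta\le2\Delta_*$. For plain averaging, $\Delta=\Delta_*=2\eta(1-|C|/|\cL|)$.
\end{lemma}
\begin{proof}
Let $p=Z(S)/Z(\cL)$, so that $Z(C)/Z(\cL)\le p\le1$. Extend $\nu^S$ by zero to $\cL$. Since $z_j(S)\le z_j(\cL)$, we have $\nu^{\cL}\ge p\nu^S$ entrywise. Thus $\nu^{\cL}=p\nu^S+(1-p)\pi$ for a stochastic vector $\pi$, and $|y(S)-y(\cL)|\le2\eta(1-p)\le\Delta$. Next,
\[
Z(\cL)-Z(C)=\sum_{j\in\cL\setminus C}z_j(\cL)+\sum_{j\in C}\bigl(z_j(\cL)-z_j(C)\bigr).
\]
The second sum is nonnegative and at most the number of edges between $C$ and $\cL\setminus C$. That number is at most the first sum, which gives $\Delta_*\le\Delta\le2\Delta_*$. For plain averaging, every $z_j$ equals $\kappa$.
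\end{proof}

We can now state the main result. We say that the agents are \emph{settled from time $T$} if, at every $t\ge T$, all legitimate agents hold a common value that lies in the convex hull of their initial values and satisfies $|x_i(t)-y(\cL)|\le\Delta$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:trust} and~\ref{as:design} hold, and suppose that there is a single core $C$. Then Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item[(a)] Almost surely, $x_i(t)=y(C)$ for all $i\in\cL$ and all large $t$, and $|y(C)-y(\cL)|\le\Delta$.
\item[(b)] If $\varepsilon t_K\ge D$, the agents are settled from time $t_{K+1}$ with probability at least $1-\sum_{k\ge K}q_k$.
\item[(c)] Let the gap be a constant $\lambda\in(0,1]$, and let $h_k$ be given by \eqref{eq:h}. With probability at least $1-\delta$, the agents are settled from a deterministic time
\[
T=O\Bigl(D+\frac{\ln(N/\delta)+\ln\ln(3/\lambda)}{\lambda^2}\Bigr),
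\]
where the implied constant depends only on $\varepsilon$. As $\lambda\to0$ with $N,\delta,\varepsilon$ fixed,
\[
T\le\bigl(2(1+\varepsilon)^5+o(1)\bigr)\lambda^{-2}\ln\ln(1/\lambda).
\]
\end{enumerate}
In the homogeneous model, $C=\cL$ is the single core and $\Delta=0$.
\end{theorem}
\begin{proof}
Part (a) follows from Corollary~\ref{cor:conv} and Lemma~\ref{lem:dev}.

(b) Every epoch $k\ge K$ has length at least $\varepsilon t_K\ge D$. By Lemma~\ref{lem:prob}, with the stated probability $E_k\cap F_k$ occurs for all $k\ge K$. For such $k$, every member of $\cA_k$ is a cluster and so contains $C$. By Lemma~\ref{lem:nested}, $\cA_k$ is a chain. Its least member $S$ satisfies $C\subseteq S\subseteq\cL$, and every legitimate agent outputs $y(S)$ by Lemma~\ref{lem:select}(c). Lemma~\ref{lem:dev} bounds the deviation.

(c) Since $t_k\ge(1+\varepsilon)^{k-1}$, we have $h_k\le H(t_k)$, where
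\[
H(t)=(1+\varepsilon)\ln\Bigl(1+\frac{\ln t}{\ln(1+\varepsilon)}\Bigr)+\ln A .
\]
Put $b=2(1+\varepsilon)^2/\lambda^2$. Let $\tau$ be the least number such that $\tau\ge\max\{D/\varepsilon,\,b\varepsilon^{-2}\ln A\}$ and $t\ge bH(t)$ for all $t\ge\tau$. Let $K$ be the first index with $t_K\ge\tau$, and take $T=t_{K+1}$. Then $T\le(1+\varepsilon)^2\tau+3$.

For $k\ge K$, we have $(2r_k)^2=2h_k/t_k\le2/b=\lambda^2/(1+\varepsilon)^2$. Therefore $g_k\ge\varepsilon\lambda/(1+\varepsilon)$ and $t_kg_k^2/2\ge\varepsilon^2t_k/b$. For $k=K+j$, the bounds $t_k\ge(1+j\varepsilon)\tau$ and $A\ge32$ show that this exponent is at least $\ln A+j\varepsilon$. Both $\sum_{k\ge1}k^{-1-\varepsilon}$ and $\sum_{j\ge0}e^{-j\varepsilon}$ are at most $1+1/\varepsilon$. Hence
\[
\sum_{k\ge K}q_k\le\frac{3N^2(1+1/\varepsilon)}{A}<\delta,
\]
and (b) applies.

It remains to estimate $\tau$. For $t\ge e$ we have $tH'(t)\le2<H(t)$, so $H(t)/t$ is decreasing there. It thus suffices to verify $t\ge bH(t)$ at a single point $t\ge e$. Let $u=\ln A+\ln\ln(3/\lambda)$ and $M\ge e$. From
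\[
1+\ln(Mbu)\le(1+\ln M)(1+\ln b)(1+\ln u)
\]
we get $H(Mbu)\le c_\varepsilon(u+\ln M)$ for a constant $c_\varepsilon$. This is at most $Mu$ once $M$ is large enough in terms of $\varepsilon$, which proves the first bound on $T$. For the second, fix $\zeta>0$ and take $t=(1+\varepsilon+\zeta)\,b\ln\ln(1/\lambda)$. Then $H(t)=(1+\varepsilon+o(1))\ln\ln(1/\lambda)$ as $\lambda\to0$, so $\tau\le t$ for small $\lambda$. Since $\zeta$ is arbitrary, $\tau\le(2(1+\varepsilon)^3+o(1))\lambda^{-2}\ln\ln(1/\lambda)$.
\end{proof}

The time $T$ appears only in the analysis, and the agents need not know it. Other choices of $h_k$ favor the tail of the settling time. For a fixed network and a constant gap, $h_k=t_k/\ln(1+t_k)$ makes the failure probability in (b) at most $\exp(-\Omega(t_K/\ln t_K))$. This decays faster than the bound of \cite{aydin} for every $\gamma<1$.

When the means are equal, the same events control the scalar protocol \eqref{eq:linear}. We use the comparison rule of \cite{aydin} with our tolerance.

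\begin{corollary}\label{cor:scalar}
Let Assumptions~\ref{as:trust} and~\ref{as:design} hold with all $d_{ij}$ equal. During epoch $k$, let
\[
\cN_i(t)=\Bigl\{j\in\cN_i:\max_{l\in\cN_i}a_{il}-a_{ij}\le2r_k\Bigr\}.
\]
\begin{enumerate}
\item[(a)] If \eqref{eq:linear} is started from the initial values at a time $T_0\ge t_K$, it converges to $y(\cL)$ with probability at least $1-\sum_{k\ge K}q_k$. In the setting of Theorem~\ref{thm:main}(c), every $T_0\ge T$ gives probability at least $1-\delta$.
\item[(b)] If \eqref{eq:linear} is restarted from the initial values in every epoch, the end-of-epoch values converge to $y(\cL)$ almost surely.
\end{enumerate}
\end{corollary}
\begin{proof}
On $F_k$, the maximum is attained at a legitimate neighbor, and all malicious neighbors are more than $2r_k$ below it. On $E_k$, the legitimate neighbors are within $2r_k$ of each other. So on $E_k\cap F_k$ the protocol uses $\overline W$ throughout epoch $k$. Part (a) follows from Lemma~\ref{lem:prob}. In (b), by the Borel--Cantelli lemma, almost surely the vector at the end of epoch $k$ is $\overline W^{\,t_{k+1}-t_k}x_{\cL}(0)$ for all large $k$.
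\end{proof}

\subsection{Limits on Agreement, Deviation, and Time}
We now consider arbitrary algorithms. They may be randomized, may use unlimited memory and messages, and may know $G$, $n_0$, $\kappa$, and $\eta$. Call an instance \emph{regular} if it satisfies Assumption~\ref{as:trust} with some constant positive gap.

An algorithm is \emph{safe} if, on every regular instance, almost surely all limit points of the legitimate values lie in the convex hull of the legitimate initial values. It is \emph{consistent} if the legitimate values converge almost surely to $y(\cL)$ on every regular instance whose only cluster is $\cL$. By Corollary~\ref{cor:conv}, Algorithm~\ref{alg} with \eqref{eq:h} has both properties. The next result shows that each property forces a core to behave as if it were alone.

\begin{theorem}\label{thm:converse}
Let Assumption~\ref{as:trust} hold, and let $C$ be a core. The following statements hold almost surely.
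\begin{enumerate}
\item[(a)] Suppose that $C'$ is another core, and that the initial values are $\eta$ on $C$ and $-\eta$ on $C'$. Under any safe algorithm, $x_i(t)\to\eta$ on $C$ and $x_i(t)\to-\eta$ on $C'$.
\item[(b)] Suppose that the initial values are $\eta$ on $C$ and $-\eta$ on $\cL\setminus C$. Under any safe algorithm, $|x_i(t)-y(\cL)|\to\Delta_*$ for all $i\in C$.
\item[(c)] Under any consistent algorithm and for any initial values, $x_i(t)\to y(C)$ for all $i\in C$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose first that $C\ne\cL$. We build a second instance on the same probability space. Its legitimate set is $C$. The agents of $\cL\setminus C$ are declared malicious but continue to run the algorithm. All trust values and messages are unchanged, so the agents of $C$ follow the same trajectories in both instances.

The second instance is regular, with gap $\lambda'=\sep_{\mathbf d}(C)>0$. Indeed, $G[C]$ is connected, $|C|\ge n_0$, and the smallest legitimate mean is now $d'=\inn_{\mathbf d}(C)$. Links from $C$ to $\cL\setminus C$ have mean at most $\out_{\mathbf d}(C)=d'-\lambda'$. At least one such link exists, so $d\le\out_{\mathbf d}(C)$. Links from $C$ to $\cM$ therefore also have time-averaged conditional mean at most $d'-\lambda'$.

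If all initial values on $C$ equal $\eta$, safety in the second instance forces $x_i(t)\to\eta$ on $C$. Applying this to $C$, and its analogue to $C'$, proves (a). In (b) we have $\eta-y(\cL)=\Delta_*$, which proves the claim.

For (c), suppose that $S\subsetneq C$ is a cluster of the second instance. Then $\inn_{\mathbf d}(S)$ exceeds the weights of all links from $S$ to $C\setminus S$. One such link exists, and its weight is at least $\inn_{\mathbf d}(C)>\out_{\mathbf d}(C)$. Hence $S$ is also a cluster of the first instance, contradicting the minimality of $C$. So $C$ is the only cluster of the second instance, and consistency gives the limit $y(C)$.

If $C=\cL$, there is no second core, and for a regular instance (b) and (c) restate the definitions. In this case, and only in this case, the theorem is to be read with the additional hypothesis that the gap is a positive constant, since safety and consistency say nothing about other instances.
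\end{proof}

For regular instances, Theorems~\ref{thm:main} and~\ref{thm:converse} give an exact condition: a safe algorithm can ensure agreement for all initial values if and only if the core is unique. By Lemma~\ref{lem:dev}, the worst-case deviation of Algorithm~\ref{alg} is then within a factor of two of the optimum for the given graph and means. For plain averaging it equals the optimum. For every $\kappa$, the limit $y(C)$ is the only value on which a consistent algorithm can agree.

The condition $|\cL|<2n_0$ of Lemma~\ref{lem:nested} is also sharp. If $|\cL|\ge2n_0$, let $G[\cL]$ be a path with equal means, except for one weaker edge that splits it into two parts of size at least $n_0$. Both parts are clusters, so there are two cores. Safe agreement for all graphs and means is therefore possible exactly when $n_0>|\cL|/2$, regardless of $|\cM|$.

We turn to the time bound. The term $D$ is needed for exact output even when $\cM=\emptyset$, because $x_i(t)$ cannot depend on initial values at distance greater than $t$. The other terms are needed as well.

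\begin{theorem}\label{thm:time}
Let $\delta\in(0,1/2)$. The following hold in the homogeneous model.
\begin{enumerate}
\item[(a)] There are instances $I_\lambda$, $0\le\lambda<1/2$, on a common three-agent graph, where $I_0$ has no malicious agent and $I_\lambda$ has gap $\lambda$ for $\lambda>0$, with the following property. Suppose that one algorithm satisfies
\begin{align*}
&\PP_0\bigl(|x_1(t)-y(\cL)|<\eta/4\text{ for all large }t\bigr)\ge1-\delta,\\
&\PP_\lambda\bigl(|x_1(t)-y(\cL)|<\eta/4\text{ for all }t\ge T(\lambda)\bigr)\ge1-\delta\qquad\text{for }0<\lambda<1/2 .
\end{align*}
Then $\limsup_{\lambda\to0}\lambda^2T(\lambda)/\ln\ln(1/\lambda)\ge2$.
\item[(b)] Let $N\ge3$ and $\lambda\in(0,1/2)$. Suppose that an algorithm gives $x_i(T)=y(\cL)$ for all $i\in\cL$ with probability at least $1-\delta$, on every instance with gap at least $\lambda$ on the $N$-agent star. Then $T\ge\frac1{4\lambda^2}\ln\frac{N-1}{4\delta}$.
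\end{enumerate}
\end{theorem}
\begin{proof}
(a) Take the path with center $1$ and ends $2,3$, with $x_1(0)=x_2(0)=\eta$ and $x_3(0)=-\eta$. Let $B_0,B_1,\dots$ be independent Bernoulli variables with mean $(1+\lambda)/2$, and set
\[
\alpha_{12}(t)=\alpha_{21}(t)=B_t,\qquad\alpha_{13}(t)=\alpha_{31}(t)=1-B_t .
\]
For $\lambda>0$, agent $3$ is malicious but runs the algorithm. In all instances, $x_1(t)$ is the same function of $B_0,\dots,B_{t-1}$ and the internal randomness of the algorithm. The nominal value is $\eta$ for $\lambda>0$. For $\lambda=0$ it is $\eta-2\eta\nu_3^{\cL}$, where $\nu_3^{\cL}\ge2/7$ for every $\kappa$. The two values differ by more than $\eta/2$.

Suppose that the claim fails. Then, for some $\zeta\in(0,1)$, we have $T(\lambda)\le2(1-\zeta)\lambda^{-2}\ln\ln(1/\lambda)$ for all small $\lambda$. For large $k$, define
\[
\lambda_k=1/k!,\qquad s_k=\bigl\lceil2(1-\zeta)\lambda_k^{-2}\ln\ln(1/\lambda_k)\bigr\rceil,\qquad U_k=\{|x_1(s_k)-\eta|<\eta/4\}.
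\]
Then $s_k$ increases, $s_k\lambda_k^2=2(1-\zeta+o(1))\ln k$, and $\PP_{\lambda_k}(U_k)\ge1-\delta$.

Let $\beta=(1-2\delta)/4$. Under $\PP_0$, with probability at least $1-\delta$ only finitely many $U_k$ occur. We can therefore fix $K$ so that the events $Q_k=\bigcap_{K\le j<k}U_j^c$ satisfy $\PP_0(Q_k)\ge1-\delta-\beta$ for all $k>K$. The events $V_k=U_k\cap Q_k$ are pairwise disjoint.

The Kullback--Leibler divergence of one sample under $\PP_\lambda$ from one under $\PP_0$ is $\lambda^2/2+O(\lambda^4)$. The event $Q_k$ involves only the first $s_{k-1}$ samples, and $s_{k-1}\lambda_k^2=O(k^{-2}\ln k)$. By Pinsker's inequality, $\PP_{\lambda_k}(Q_k)\ge1-\delta-2\beta$ for large $k$. It follows that $\PP_{\lambda_k}(V_k)\ge1-2\delta-2\beta=2\beta$.

Let $\Lambda_k$ be the log-likelihood ratio of $\PP_{\lambda_k}$ to $\PP_0$ on the first $s_k$ samples. Under $\PP_{\lambda_k}$, it has mean $(1-\zeta+o(1))\ln k$ and variance $O(s_k\lambda_k^2)=O(\ln k)$. By Chebyshev's inequality, $\PP_{\lambda_k}(\Lambda_k>\ln k)\le\beta$ for large $k$. Consequently,
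\[
\PP_0(V_k)=\EE_{\lambda_k}\bigl[e^{-\Lambda_k}\mathbf 1_{V_k}\bigr]\ge\beta/k
\]
for all large $k$. The sum of these probabilities diverges, which is impossible for disjoint events.

(b) Let agent $1$ be the center. In instance $0$, all agents are legitimate and all trust values are independent Bernoulli variables with mean $1/2$. In instance $j\in\{2,\dots,N\}$, leaf $j$ is malicious but runs the algorithm, and only the law of $\alpha_{1j}$ changes, to mean $1/2-\lambda$. The nominal values $y_0,y_2,\dots,y_N$ of these instances are distinct linear forms in the initial values. Choose initial values at which they are all different.

The events $U_j=\{x_1(T)=y_j\}$, $j\ge2$, are disjoint and have total $\PP_0$-probability at most $\delta$. So $\PP_0(U_j)\le\delta/(N-1)$ for some $j$. The likelihood ratio of instance $j$ to instance $0$ over $T$ rounds has second moment $(1+4\lambda^2)^T$ under $\PP_0$. By the Cauchy--Schwarz inequality,
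\[
\frac14\le\PP_j(U_j)^2\le\frac{\delta}{N-1}\,e^{4\lambda^2T}.\qedhere
\]
\end{proof}

Since $\varepsilon$ is arbitrary in Theorem~\ref{thm:main}(c), the constant $2$ in (a) is the infimum over all algorithms. The construction uses dependence between different links, which our model permits. If the links must be independent, one can replace all trust values except $\alpha_{13}$ by the constant $1/2$. This halves the gap, and the same proof gives the same order with constant $1/2$.

\section{Examples}
We illustrate the results with two analytical examples. First, take a path of four legitimate agents. Let the outer edges have mean $0.65$ and the middle edge mean $0.64$, in both directions. With any tolerance $o(t)$, the rule of \cite{aydin,akgun} almost surely drops the middle edge for good, by the law of large numbers. For $n_0=2$, the two halves are cores, so no safe algorithm ensures agreement. For $n_0=3$, every connected triple contains the middle edge and is left by a stronger link. Then $\cL$ is the only cluster, and Algorithm~\ref{alg} returns the nominal value exactly. This remains true if we attach any number of malicious agents whose links have means below $0.64$.

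Second, although $n_0>|\cL|/2$ is needed in the worst case, much less suffices when the differences among links are unstructured.

\begin{proposition}\label{prop:random}
Let $G[\cL]$ be $\rho$-regular on $n\ge n_0$ vertices, with $\rho\ge32$. Suppose that every $S\subset\cL$ with $|S|\le n/2$ has at least $2|S|$ edges to $\cL\setminus S$. Let the means $d_{ij}$ of the legitimate links be drawn independently from one continuous distribution. Then $\cL$ is the only cluster with probability at least $1-2n(16/\rho)^{n_0-1}-1/n$.
\end{proposition}
\begin{proof}
Let $S$ be connected with $n_0\le s=|S|<n$, and put $\ell=\min\{s-1,n-s\}$. Of the $\rho s$ legitimate links that start in $S$, let $u$ end in $S$. Connectivity gives $u\ge2(s-1)\ge2\ell$, and expansion gives $\rho s-u\ge2\ell$. The set $S$ is a cluster exactly when these $u$ links carry the $u$ largest of the $\rho s$ means. By symmetry, this has probability
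\[
\binom{\rho s}{u}^{-1}\le\binom{\rho s}{2\ell}^{-1}\le\Bigl(\frac{2\ell}{\rho s}\Bigr)^{2\ell}.
\]

If $s\le n/2$, then $\ell=s-1$ and the probability is at most $(4/\rho^2)^{s-1}$. There are at most $n(4\rho)^{s-1}$ connected sets of size $s$. To see this, choose a root, one of at most $4^{s-1}$ rooted plane trees, and a neighbor for each tree edge. These sizes thus contribute at most $n\sum_{s\ge n_0}(16/\rho)^{s-1}\le2n(16/\rho)^{n_0-1}$.

If $s>n/2$, then $\ell=n-s<n/2$, and there are at most $(en/\ell)^\ell$ sets. They contribute at most
\[
\Bigl(\frac{16e\ell}{\rho^2n}\Bigr)^\ell\le\Bigl(\frac{\ell}{20n}\Bigr)^\ell\le\frac{\ell}{20n}\,40^{1-\ell}.
\]
The sum over $\ell\ge1$ is less than $1/n$.
\end{proof}

Thus $n_0\ge2+2\log_2n$ gives $\Delta=0$ with probability at least $1-2/n$. On the complete graph, $n_0=3$ gives $\Delta=0$ with probability $1-O(1/n)$. In these networks all means are distinct, so comparison with the most trusted neighbor under a tolerance $o(t)$ eventually leaves each agent with a single trusted neighbor.

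\section{Conclusion}
We considered trust-based consensus with neither a known threshold nor a common legitimate trust level. For a constant positive gap, safe agreement is possible exactly when the legitimate agents have a single core. Our algorithm then attains the least possible worst-case deviation for plain averaging, and is within a factor of two for the other nominal weights. In the model of \cite{aydin}, it returns the nominal value exactly, in a time whose three terms are each necessary in the worst case. Our analysis assumes a static graph, constant legitimate means, and trust values that are comparable across receivers. We do not know whether the same time bound can be achieved with scalar messages when the means differ.

\end{document}
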